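# Input-Output Equivalence of Unitary and General ReLU RNNs: Existence and Minimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Emami, Sahraee-Ardakan, Rangan and Fletcher showed that a contractive ReLU recurrent network with $n$ states can be matched on bounded inputs by a unitary network (URNN) with $2n$ states. We replace contractivity by a weaker condition and prove that it is the right one. A generic network with at least two inputs and transition matrix $W$ has an equivalent URNN on all inputs if and only if $D-W^\top DW\succeq0$ for some positive diagonal $D$. For generic stable bias-free networks on bounded inputs, the smallest URNN has exactly $n+r$ states, where $r$ is the least rank of such a matrix. The condition disappears if the output may be delayed. Every ReLU network, however expansive, can then be matched on bounded inputs for $T$ steps with $2n+O(\log T)$ states. This dependence on $T$ is optimal up to a factor $\log\log T$.

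## 1 Introduction

Unitary recurrent neural networks [1] avoid exploding gradients by requiring the transition matrix to preserve norms. It is natural to ask which input-output mappings survive this requirement, and how many hidden states they need.

Emami et al. [3] proved that a ReLU RNN with $n$ states and $\|W\|<1$ is equivalent, on bounded inputs, to a URNN with $2n$ states. Their theorem does not cover unbounded inputs or $\|W\|\ge1$, and it does not give the size needed for a particular network. We address these questions through the quantity

$$r(W)=\min\{\operatorname{rank}(D-W^\top DW):\ D\text{ positive diagonal},\ D-W^\top DW\succeq0\},$$

with $r(W)=\infty$ if no such $D$ exists. There are three main results.

1. If $r(W)<\infty$, then $n+2r(W)\le3n$ states suffice on **all** inputs. For stable networks, $n+r(W)\le2n$ states suffice on bounded inputs.

2. For generic networks with at least two inputs, $r(W)<\infty$ is **necessary** for equivalence on all inputs, however large the URNN. If the network is also stable and bias-free, $n+r(W)$ is the **exact** minimal size on bounded inputs.

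3. With an output delay of $2\lceil\log_2T\rceil$, **every** ReLU RNN can be matched on bounded inputs for $T$ steps using $2n+O(\log T)$ states. A two-state example needs $\Omega(\log T/\log\log T)$ states, whatever the delay.

The first result is a short extension of the construction in [3]. The other two require new arguments.

### Prior work

The closest work is [3]. It embeds $W$ in an orthogonal matrix, as in Halmos's dilation [4], and silences the added neurons with a negative bias. It also notes that ReLU networks are invariant under positive diagonal scaling. We use both ideas. Its converse for ReLU networks concerns the single family $W=wI$.

Inequalities of the form $W^\top DW\preceq D$ are established sufficient conditions in stability analysis. They appear in the theory of diagonal stability [5], for echo state networks [2], and in the contracting networks of Revay and Manchester [7]. There they certify a given set of weights. Here the inequality is shown to be forced by the input-output mapping.

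Our converse locates neurons through the kinks of that mapping, an idea familiar from the identification of feedforward networks [8]. It also uses a theorem of Kohlberg [6]. The delayed construction stores bit strings in real weights, following Siegelmann and Sontag [9]. Trading delay for depth appears in Turek et al. [10].

## 2 RNNs and Notions of Equivalence

**RNNs.** Let $\phi(t)=\max\{t,0\}$ act coordinatewise. An RNN with $n$ states, $m$ inputs and $p$ outputs is

$$h^{(k)}=\phi(Wh^{(k-1)}+Fx^{(k)}+b),\qquad y^{(k)}=Ch^{(k)},\qquad h^{(-1)}=0.$$

It is *contractive* if $\|W\|<1$ in spectral norm. A URNN with $N$ states is

$$z^{(k)}=\phi(Uz^{(k-1)}+Ex^{(k)}+\beta),\qquad\text{with output }Hz^{(k)},$$

where $U$ is real orthogonal. The URNNs we construct start from zero. Our lower bounds allow any fixed initial state. Rows of matrices are written $W_i,F_i,E_j$, and so on.

**Equivalence.** Two networks are *equivalent up to horizon $T$* on a set of inputs if their outputs agree on that set for all $k<T$. When no horizon is mentioned, $T=\infty$. The URNN of [3] does not depend on $T$, so it is equivalent in this sense. An input is *$M$-bounded* if $\|x^{(k)}\|\le M$ for all $k$, where $M>0$.

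**Scaling.** For positive diagonal $\Delta$, replacing $(W,F,b,C)$ by $(\Delta W\Delta^{-1},\Delta F,\Delta b,C\Delta^{-1})$ leaves the outputs unchanged.

**Stable, regular and centered RNNs.** We call an RNN

- *stable* if every orbit of $h\mapsto\phi(Wh)$ tends to zero;
- *regular* if the rows of $F$ are nonzero and pairwise non-proportional, and every neuron has a directed path of nonzero weights to an output;
- *centered* for the bound $M$ if $Fx^*+b=0$ for some $\|x^*\|<M$.

Contractive RNNs are stable. For $m\ge2$, almost every RNN is regular. An RNN is centered if $b=0$, and also if $F$ has rank $n$ and $M$ is large enough.

## 3 Equivalence Results without Delay

**Theorem 3.1.** *Consider an RNN with $n$ states, and let $r=r(W)$.*

*(a) If $r<\infty$ and the RNN is stable, then for every $M$ there is a URNN with $n+r$ states that is equivalent on $M$-bounded inputs.*

*(b) If $r<\infty$, there is a URNN with $n+2r$ states that is equivalent on all inputs.*

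*(c) For any $W$ and finite $T$, there is a URNN with at most $3nT$ states that is equivalent on all inputs up to horizon $T$.*

**Proof.** See Appendix A.1.

Taking $D=I$ in (a) recovers the theorem of [3]. Part (a) also covers matrices of arbitrarily large norm. For example, any triangular $W$ with $|W_{ii}|<1$ can be scaled to a contraction.

The converse is our main result.

**Theorem 3.2.** *Consider a regular RNN with $n$ states and a URNN with $N$ states.*

*(a) If they are equivalent on all inputs up to a horizon $T\ge n$, then*
$$N\ge\min\{T,\ n+r(W)\}.$$

*(b) If the RNN is centered for $M$ and they are equivalent on $M$-bounded inputs, then $r(W)<\infty$. If the RNN is also stable, then*
$$N\ge n+r(W).$$

**Proof.** See Appendix B.1.

**Corollary 3.3.** *A regular RNN has an equivalent URNN on all inputs if and only if $r(W)<\infty$. For a regular, stable, centered RNN, the same condition characterizes equivalence on $M$-bounded inputs, and the minimal number of states is exactly $n+r(W)$.*

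Existence is therefore a semidefinite feasibility problem in $n$ variables. There is also a dichotomy for regular RNNs on all inputs. Either $3n$ states suffice for every horizon, or the required number lies between $T$ and $3nT$ for every $T\ge n$.

**How often $2n$ states are needed.** Let the RNN be regular, centered and contractive.

- The minimum is $2n$ *only* for diagonal $W$, where clearly $r=n$. If $W_{il}\ne0$ with $i\ne l$, start from $D=I$ and increase $D_{ii}$. The $(l,l)$ entry of $D-W^\top DW$ eventually becomes negative. At some earlier point the matrix is semidefinite and singular, so $r\le n-1$.

- If $n\ge2$ and $W$ has positive entries, the minimum is $2n-1$. Indeed, $D-W^\top DW$ has negative off-diagonal entries, so its least eigenvalue is simple by Perron–Frobenius.

- For almost every $W$, the minimum exceeds $2n-\sqrt{2n}$. A matrix with $c$ singular values equal to one is specified by a $c$-dimensional subspace, an isometry on it, and a map between the orthogonal complements. This takes $n^2-c(c+1)/2$ parameters, and scaling adds at most $n-1$. The total is below $n^2$ when $c\ge\sqrt{2n}$.

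**Stability is not enough.** Take $F=C=I$, $b=0$ and

$$W=w\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad \tfrac12<w<1.\tag{1}$$

The sum $s=h_1+h_2$ is updated by $s\mapsto\phi(ws+x_1)+\phi(-ws+x_2)$, which is $w$-Lipschitz. The network thus forgets its past exponentially fast on every input. However, the quadratic form of $D-W^\top DW$ is negative at $(1/D_{11},1/D_{22})$, because $(D_{11}+D_{22})(1/D_{11}+1/D_{22})\ge4$. So $r(W)=\infty$, and no URNN is equivalent, even on arbitrarily small inputs.

**The hypotheses.** Centering cannot simply be dropped from Theorem 3.2(b). In (1), biases $b_2\gg b_1\gg M$ keep both neurons active. Since $W^2=0$, the output is then computed by a two-step shift register, to which Theorem 3.1 applies. Regularity cannot simply be dropped either, since two identical neurons may carry arbitrarily large weights that cancel.

## 4 Equivalence Results with Delay

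A URNN *matches an RNN for $T$ steps with delay $d$* if its output at time $k+d$ equals $y^{(k)}$ for all $k<T$.

**Theorem 4.1.** *Consider any RNN, and let $M>0$, $T\ge2$ and $L=\lceil\log_2T\rceil$. There is a URNN with at most*
$$2n+(8m+8p+22)L$$
*states that matches it for $T$ steps with delay $2L$ on all $M$-bounded inputs.*

**Proof.** See Appendix A.2.

The number of states does not depend on $\|W\|$ or $M$. The weights may be exponentially large in $T$, so this is a statement about expressiveness in exact arithmetic.

The logarithm is nearly optimal.

**Theorem 4.2.** *There are a constant $c>0$ and a two-state RNN with scalar input and output with the following property. For all large $T$, a URNN that matches it for $T$ steps on $1$-bounded inputs, with any delay, has at least $c\log T/\log\log T$ states.*

**Proof.** See Appendix B.2.

## 5 Conclusion

For regular ReLU networks on unrestricted inputs, the unitary constraint excludes exactly those whose transition matrix cannot be diagonally scaled to norm at most one. In the stable, centered case, a rank gives the exact number of states on bounded inputs. A logarithmic delay removes the restriction over any finite horizon, at logarithmic cost in states.

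Several cases remain open. The necessity theorem does not cover scalar inputs with $n\ge2$, or uncentered networks on bounded inputs. On unbounded inputs, the minimal size is located only between $n+r$ and $n+2r$. A factor $\log\log T$ separates Theorems 4.1 and 4.2.

## Appendix A: Proofs of the Constructions

### A.1 Proof of Theorem 3.1

For (a) and (b), scale by $D^{1/2}$, where $D$ attains $r(W)$. We may then assume $I-W^\top W=G^\top G$ with $G\in\mathbb R^{r\times n}$. In particular, $\|W\|\le1$ and $\|G\|\le1$.

**(a)** The map $f(h)=\phi(Wh)$ is non-expansive and positively homogeneous. By stability, $\|f^k(h)\|$ decreases to zero, and by Dini's theorem it does so uniformly on the unit sphere. Hence there is $K$ with $\|f^K(h)\|\le\|h\|/2$ for all $h$. On $M$-bounded inputs this gives

$$\|h^{(k+K)}\|\le\tfrac12\|h^{(k)}\|+K(\|F\|M+\|b\|),$$

so all states have norm at most some $R$.

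The columns of $\begin{bmatrix}W\\G\end{bmatrix}$ are orthonormal. Complete them to an orthogonal $U$, and set

$$E=\begin{bmatrix}F\\0\end{bmatrix},\qquad \beta=\begin{bmatrix}b\\-R\mathbf 1\end{bmatrix},\qquad H=[C\ \ 0].$$

Since $Gh\le R\mathbf 1$ whenever $\|h\|\le R$, induction gives $z^{(k)}=(h^{(k)},0)$.

**(b)** The $n+r$ columns of

$$\begin{bmatrix}W&0\\G&0\\0&-I_r\end{bmatrix}$$

are orthonormal. Complete them to an orthogonal $U$, and pad $F,b,C$ with zeros. The middle block of the state is nonnegative, so the last block stays zero. Induction gives $z^{(k)}=(h^{(k)},\phi(Gh^{(k-1)}),0)$.

**(c)** Choose $\theta>0$ with $\theta\|W\|\le1$. Use $T$ blocks of $n$ states, started at zero, with

$$g_t^{(k)}=\phi\big(\theta Wg_{t-1}^{(k-1)}+\theta^t(Fx^{(k)}+b)\big),\qquad 1\le t\le T,$$

where $g_0\equiv0$. Induction gives $g_t^{(k)}=\theta^th^{(k)}$ for $k<t$. The output $\theta^{-T}Cg_T^{(k)}$ is therefore correct for $k<T$. The transition matrix has norm at most one, so (b) applies. ∎

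### A.2 Proof of Theorem 4.1

Choose $\theta>0$ with $\theta\|W\|<1$. The scaled state $g^{(k)}=\theta^kh^{(k)}$ obeys

$$g^{(k)}=\phi\big(\theta Wg^{(k-1)}+F\theta^kx^{(k)}+b\,\theta^k\big),\qquad y^{(k)}=\theta^{-k}Cg^{(k)}.\tag{2}$$

This recursion is contractive. It remains to implement the gains $\theta^{\pm k}$.

**Clocks.** Let $T'=T+2L$, and let $\epsilon_0,\dots,\epsilon_{T'-1}$ be any signs. Put $\tau_{T'}=0$ and $\tau_k=\epsilon_k(1+\tau_{k+1})/2$. For $k<T'$, the number $\tau_k$ has sign $\epsilon_k$, satisfies $0<|\tau_k|<1$, and gives $\tau_{k+1}=2|\tau_k|-1$.

Start three neurons $(t_0,t_+,t_-)$ at $(1,\phi(\tau_0),\phi(-\tau_0))$, and update them by

$$t_0\leftarrow\phi(t_0/5),\qquad t_\pm\leftarrow\phi\big(\pm(2t_++2t_--t_0)/5\big).$$

Just before step $k$ they hold $5^{-k}(1,\phi(\tau_k),\phi(-\tau_k))$. Thus exactly one of $t_+,t_-$ is positive, as prescribed by $\epsilon_k$. The transition matrix of this clock has norm at most $\sqrt{19}/5<1$.

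**Switches.** Given a scalar signal $v$ and a factor $\lambda$, use four neurons with pre-activations $\pm v-Bt_-$ and $\pm\lambda v-Bt_+$. For large $B$, one pair is silenced and the other is unaffected. A fixed signed sum of the four neurons then equals $v$ or $\lambda v$, as the clock prescribes. A single $B$ suffices, since the intended signals are bounded over the $T'$ steps.

**Multipliers.** Chain $L$ switches, with factors $\theta^{2^{l-1}}$ for $l=1,\dots,L$. Sample $k$ passes switch $l$ at time $k+l-1$. Set the clocks so that the factor is applied exactly when the $l$-th lowest binary digit of $k$ is one. The chain then multiplies sample $k$ by $\theta^k$ for all $k<T$.

Apply such a chain to each of the $m$ inputs and to the constant $1$, sharing the $L$ clocks. Feed the results to $n$ neurons implementing (2). These stay at zero before time $L$, and hold $g^{(k)}$ at time $k+L$. Pass the $p$ coordinates of $Cg$ through chains built with $1/\theta$ and $L$ further clocks. This produces $y^{(k)}$ at time $k+2L$.

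**Zero initial state.** Let $A$ and $z_0$ be the transition matrix and initial state constructed so far. Add a neuron $\omega$ with bias $1$ and no incoming weights, and add $(1-\omega^{(k-1)})Az_0$ to the other pre-activations. When the enlarged network starts at zero, this term acts only at $k=0$ and reproduces the effect of $z_0$.

**Unitarity.** The network has $n'=n+4(m+p+1)L+6L+1$ states. Order its blocks as follows: $\omega$, the clocks, the input switches, the core (2), and the output switches. The transition matrix is block lower triangular, and each diagonal block has norm below one. Scaling block number $s$ by $\varepsilon^s$ makes the network contractive for small $\varepsilon$. Theorem 3.1(a) gives a URNN with at most $2n'\le2n+(8m+8p+22)L$ states. ∎

## Appendix B: Proofs of the Converses

### B.1 Proof of Theorem 3.2

The plan is to extract a scaled copy of $W$ from $U$, without assuming that the URNN contains copies of the original neurons.

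#### Removing the biases

A *conic model* of horizon $T$ is a system

$$z^{(k)}=\psi_k(Uz^{(k-1)}+Ex^{(k)}),\qquad z^{(-1)}=0,$$

with two properties. Each coordinate $\psi_{k,j}$ is the identity, zero, or $\phi$. Moreover, $Hz^{(k)}=Ch^{(k)}$ for all inputs and all $k<T$, where $h$ now denotes the state of the RNN with $b=0$.

In case (a), replace $x$ by $\tau x$, divide both networks' states by $\tau$, and let $\tau\to\infty$. This gives a conic model with $\psi_k=\phi$.

In case (b), translate the input by $x^*$ and decrease $M$, so that $b=0$. The translation only changes the bias of the URNN. Now replace $x$ by $\tau x$ and take the right derivative at $\tau=0$. Since the RNN is positively homogeneous, this gives a conic model of infinite horizon. The function $\psi_{k,j}$ is the identity, zero, or $\phi$ according as the pre-activation under zero input is positive, negative, or zero.

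#### Linear identities between the two networks

Fix a conic model. For $0\le k<T$, define the linear space

$$V_k=\{(c,\gamma)\in\mathbb R^N\times\mathbb R^n:\ c^\top z^{(k)}=\gamma^\top h^{(k)}\text{ for all inputs}\}.$$

Let $I_i$ be the set of $j$ such that $E_j=\alpha_jF_i$ with $\alpha_j\ne0$. By regularity these sets are disjoint. For $j$ in their union, put $a_j=|\alpha_j|$ and $\Lambda_{jj}=\operatorname{sign}\alpha_j$. For other $j$, put $a_j=0$ and $\Lambda_{jj}=1$. This defines a vector $a$ and a diagonal orthogonal matrix $\Lambda$.

Let $P_{i,k}$ be the coordinate projection onto $I_{i,k}=\{j\in I_i:\psi_{k,j}=\phi\}$.

**Lemma B.1.** *If $(c,\gamma)\in V_k$, then $a^\top P_{i,k}c=\gamma_i$ for every $i$. If also $k\ge1$, then*
$$(U^\top\Lambda P_{i,k}c,\ \gamma_iW_i^\top)\in V_{k-1}.$$

**Proof.** Fix the inputs before time $k$, and put $s=Uz^{(k-1)}$ and $u=Wh^{(k-1)}$. For every $x\in\mathbb R^m$,

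$$\sum_jc_j\psi_{k,j}(s_j+E_jx)=\sum_l\gamma_l\phi(u_l+F_lx).$$

Choose $\xi\in\ker F_i$ that is not annihilated by any $F_l$ with $l\ne i$, or by any nonzero $E_j$ with $j\notin I_i$. This is possible because none of these finitely many rows vanishes on all of $\ker F_i$. Choose $\xi'$ with $F_i\xi'=1$, and substitute $x=R\xi+t\xi'$.

For $t$ in a bounded interval and $R$ large, all terms are affine in $t$ except those with $j\in I_{i,k}$ or $l=i$. Hence

$$\sum_{j\in I_{i,k}}c_j\phi(s_j+\alpha_jt)-\gamma_i\phi(u_i+t)$$

is affine on every bounded interval. Its second distributional derivative vanishes, so

$$\sum_{j\in I_{i,k}}c_j|\alpha_j|\,\delta_{-s_j/\alpha_j}=\gamma_i\,\delta_{-u_i}.$$

Comparing total masses gives the first claim. Comparing first moments gives $(\Lambda P_{i,k}c)^\top s=\gamma_iu_i$. This holds for every choice of the earlier inputs, which is the second claim. ∎

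Define $S_{i,k}=\{P_{i,k}c:(c,\gamma)\in V_k\}$. For $k\ge1$, write $S_i=S_{i,k}$, $S_l'=S_{l,k-1}$ and $P_l'=P_{l,k-1}$. Applying Lemma B.1 at times $k$ and $k-1$ gives

$$P_l'U^\top\Lambda v\in S_l',\qquad a^\top P_l'U^\top\Lambda v=W_{il}\,a^\top v\qquad\text{for all }i,l\text{ and }v\in S_i.\tag{3}$$

**Lemma B.2.** *Let $S_i,S_i'$ be subspaces supported on $I_i$, and let $P_i'$ be coordinate projections whose ranges contain $S_i'$. Suppose (3) holds. Let $A$ and $A'$ have as their $i$-th columns the orthogonal projections of $a$ onto $S_i$ and $S_i'$. Then $D=A^\top A$ and $D'=A'^\top A'$ are diagonal, and $D'_{ll}\ge W_{il}^2D_{ii}$. If $D\succ0$, then*
$$D'-W^\top DW\succeq0,\qquad\operatorname{rank}(D'-W^\top DW)\le N-n.$$

**Proof.** The matrices $D,D'$ are diagonal because the $I_i$ are disjoint. Let $v$ be column $i$ of $A$, and let $v'$ be column $l$ of $A'$. Then $a^\top v=D_{ii}$, and (3) gives

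$$W_{il}D_{ii}=a^\top P_l'U^\top\Lambda v=v'^\top P_l'U^\top\Lambda v=v'^\top U^\top\Lambda v.$$

Cauchy–Schwarz gives $D'_{ll}\ge W_{il}^2D_{ii}$. In matrix form, the identity reads $DW=A^\top\Lambda UA'$.

If $D\succ0$, then $\Pi=\Lambda AD^{-1}A^\top\Lambda$ is an orthogonal projection of rank $n$. Since $U^\top U=I$,

$$D'-W^\top DW=(UA')^\top(I-\Pi)(UA'),$$

which proves both remaining claims. ∎

Let $D_k$ be the diagonal matrix associated in this way with the spaces $S_{i,k}$. There is $\delta>0$ such that

$$\delta I\preceq D_k\preceq\|a\|^2I\qquad\text{for }0\le k\le T-n.\tag{4}$$

The upper bound is immediate. For the lower bound, suppose first that $C_{qi}\ne0$. Since $(H_q^\top,C_q^\top)\in V_k$, Lemma B.1 shows that $C_{qi}$ is the inner product of $P_{i,k}H_q^\top$ with the projection of $a$ onto $S_{i,k}$. Hence $(D_k)_{ii}\ge C_{qi}^2/\|H_q\|^2$ for all $k<T$. Every other neuron reaches such a neuron by a path of at most $n-1$ edges. The inequality $(D_{k-1})_{ll}\ge W_{il}^2(D_k)_{ii}$ carries the bound back along that path.

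#### Proof of (a)

It suffices to treat finite $T$, and we may assume $N<T$. Here $\psi_k=\phi$ for all $k$. Prefixing an input with a zero shows that $V_k\subseteq V_{k-1}$, so $S_{i,k}\subseteq S_{i,k-1}$.

By (4), the integer $\sum_i\dim S_{i,k}$ lies in $[n,N]$ for $0\le k\le T-n$. There are $T-n+1$ such indices and only $N-n+1$ possible values. Since the sequence is non-increasing, two consecutive values agree. At that step all the subspaces agree, so $D_k=D_{k-1}$. Lemma B.2 gives $r(W)\le N-n$. ∎

#### Proof of (b)

Lemma B.2 gives $D_{k-1}\succeq W^\top D_kW$ for every $k\ge1$. By (4), the averages $K^{-1}\sum_{k=1}^KD_k$ have a positive diagonal limit point $D$. Averaging the inequalities gives $D\succeq W^\top DW$. Thus $r(W)<\infty$.

Averaging may increase rank, so the exact bound needs one more step.

**Lemma B.3.** *In case (b), if the RNN is stable, there is a conic model of infinite horizon, with the same $U,E,H$, in which the sets $I_{i,k}$ do not depend on $k$.*

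Assume the lemma and use that model. The spaces $\sum_{k\ge\kappa}S_{i,k}$ decrease with $\kappa$, so they are eventually equal to fixed spaces $S_i$. Since the projections do not depend on $k$, linearity shows that (3) holds with $S_i'=S_i$. The associated matrix $D=D'$ is positive by (4). Lemma B.2 gives $r(W)\le N-n$. ∎

**Proof of Lemma B.3.** Recall that we have reduced to $b=0$. Under zero input, the URNN may drift and oscillate. We remove the drift and then minimize the oscillation.

*Step 1: removing the drift.* Kohlberg's theorem [6] states that if $f:\mathbb R^N\to\mathbb R^N$ is non-expansive and piecewise affine with finitely many pieces, then there are $z_*,\eta$ with

$$f(z_*+t\eta)=z_*+(t+1)\eta\qquad\text{for all }t\ge0.$$

Apply it to $f(z)=\phi(Uz+\beta)$. Dividing by $t$ and letting $t\to\infty$ gives $\phi(U\eta)=\eta$. Since $U$ preserves norms, $U\eta=\eta\ge0$.

Put $s=Uz_*+\beta$ and $\zeta^{(k)}=z^{(k)}-z_*-(k+1)\eta$. Then

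$$\zeta^{(k)}=\phi(s+k\eta+U\zeta^{(k-1)}+Ex^{(k)})-\phi(s+k\eta).$$

Under zero input, $\zeta^{(k)}$ is bounded and $Hz^{(k)}=0$. Hence $H\eta=0$, and the output is always $H(\zeta^{(k)}+z_*)$. On any bounded set, and for all large $k$, the update coincides with $g_x(\zeta)=\chi(U\zeta+Ex)$, where

$$\chi_j(t)=\begin{cases}t,&\eta_j>0,\\ \phi(s_j+t)-\phi(s_j),&\eta_j=0.\end{cases}$$

The map $g_0$ is non-expansive and fixes zero.

Let $Z$ be the set of initial states from which the system $g$, with output $H(\zeta+z_*)$, is equivalent to the RNN on $M$-bounded inputs. It is closed, and $g_0(Z)\subseteq Z$. It is also nonempty. Indeed, any input can be preceded by arbitrarily many zeros, so $Z$ contains every limit point of the zero-input sequence $\zeta^{(k)}$. Finally,

$$\text{if }\zeta\in Z\text{ and }\|x\|\le M,\text{ every limit point of }\big(g_0^k(g_x(\zeta))\big)_k\text{ lies in }Z.\tag{5}$$

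To see this, note that by stability the state of the RNN tends to zero under the input $x,0,0,\dots$. In both systems, each output depends continuously on the initial state.

*Step 2: a minimal orbit.* Let $\Omega=\{t:\chi(t)=t\}$, a product of closed intervals $\Omega_j$ containing zero. Let $Q=\{q\in\Omega:Uq=q\}$. Every point of $Q$ is fixed by $g_0$. Choose $(\zeta_0,q)\in Z\times Q$ minimizing the coercive function

$$\Psi(\zeta,q)=\|\zeta\|^2+\|\zeta-q\|^2.$$

Neither term increases when $g_0$ is applied to $\zeta$. Both are therefore constant along $\zeta_k=g_0^k(\zeta_0)$. The equality $\|\chi(t)\|=\|t\|$ forces $\chi(t)=t$, so

$$\zeta_k=U^k\zeta_0\in\Omega\qquad(k\ge1).$$

The time average of this orbit is the orthogonal projection of $\zeta_0$ onto $\ker(U-I)$. It lies in the closed convex set $\Omega$, and hence in $Q$. By minimality it equals $q$.

*Step 3: neurons at a kink stay there.* For $k\ge1$, let

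$$K_k=\{j:\eta_j=0,\ \zeta_{k,j}=-s_j\}$$

be the set of coordinates at a kink of $\chi$. If $j\in K_k$, then $-s_j\in\Omega_j$. This forces $s_j\ge0$ and $\Omega_j=[-s_j,\infty)$. Consequently,

$$\zeta_{k,j}\le0\quad\text{and}\quad\zeta_{k,j}-q_j\le0.\tag{6}$$

Fix $x$, and put $\zeta^\pm=g_{\pm\varepsilon x}(\zeta_{k-1})$ for small $\varepsilon>0$. Coordinate $j$ of $\zeta^++\zeta^--2\zeta_k$ equals $\varepsilon|E_jx|$ if $j\in K_k$, and zero otherwise.

The $g_0$-orbits of $\zeta^\pm$ are bounded, and $\Psi(\cdot,q)$ does not increase along them. By (5) and minimality, $\Psi(\zeta^\pm,q)\ge\Psi(\zeta_k,q)$. Adding these two inequalities gives

$$0\le2\varepsilon\sum_{j\in K_k}(2\zeta_{k,j}-q_j)|E_jx|+O(\varepsilon^2).$$

Since $x$ is arbitrary, (6) shows that every $j\in K_k$ with $E_j\ne0$ has $\zeta_{k,j}=q_j=s_j=0$.

For such $j$, the sequence $(\zeta_{l,j})_{l\ge1}$ is bounded and nonnegative, with mean $q_j=0$. Its mean square is therefore zero. Since $U$ is orthogonal, the sequence is a finite sum $\sum_\omega c_\omega e^{\mathrm i\omega l}$, whose mean square is $\sum_\omega|c_\omega|^2$. So it vanishes identically, and $j\in K_l$ for all $l\ge1$.

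Thus $K_k\cap\{j:E_j\ne0\}$ does not depend on $k$. Start the system $g$ at $\zeta_0$ and take the right derivative at zero input, as before. This gives the required conic model. ∎

### B.2 Proof of Theorem 4.2

Take $W$ as in (1), but with $w=2$. Let $F=(1,-1)^\top$, $b=0$ and $C=(1,-1)$. Then

$$y^{(k)}=2|y^{(k-1)}|+x^{(k)}.$$

Suppose a URNN with $N$ states matches this RNN for $T$ steps with delay $d$. We show that its weights must generate many widely separated scales, and then bound the number of such scales.

A *probe* of length $k$ and speed $\sigma$ is a family of $1$-bounded input strings of length $k$, indexed by $t\in[-\lambda,\lambda]$ for some $0<\lambda\le1/2$, such that $y^{(k-1)}=t$ and $z^{(k-1)}$ is $\sigma$-Lipschitz in $t$. The family $x^{(0)}=t$ is a probe of length one.

A probe of length at most $T$ must have positive speed. Otherwise, after appending $d$ zeros, the URNN would give the same output for all $t$.

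**Halving.** Restrict a probe to $t\in[0,\lambda]$ and append the input $-\lambda$. The new output $2t-\lambda$ covers $[-\lambda,\lambda]$. The URNN update is non-expansive, so reindexing gives a probe of length $k+1$ and speed $\sigma/2$.

**Expressing the speed through the weights.** Put $\ell=N+1$. Let $\pi\in\mathbb R^P$ list the path products

$$U_{i_si_{s-1}}\cdots U_{i_2i_1}E_{i_1},\qquad1\le s\le\ell,\quad i_1,\dots,i_s\in\{1,\dots,N\}.$$

Their number satisfies $P\le\ell^{\ell+1}$.

**Lemma B.4.** *Given a probe of length $k$ and speed $\sigma$, there is a probe of length $k+\ell+1$ and speed $\sqrt N\mu$, where*
$$0\le\mu\le4^{\ell^2}\sigma\qquad\text{and}\qquad\mu=e^\top\pi\ \text{ for some }e\in\{0,\pm1\}^P.$$

**Proof.** Append the inputs $-\lambda+\xi_1,\dots,-\lambda+\xi_\ell$, where $\xi\in[0,\rho]^\ell$ and $\rho=2^{-\ell}\lambda$. Let $y_1,\dots,y_\ell$ be the new outputs of the RNN, with $y_0=t$. Let $z(t,\xi)$ be the final state of the URNN.

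For fixed $t$, the activation patterns of the URNN divide the cube into at most $2^{N\ell}$ convex cells. On each cell, $z(t,\cdot)$ is affine. Each entry of its matrix is the sum of a subset of the entries of $\pi$.

For $t=0$, choose a cell $R_0$ of volume at least $2^{-N\ell}\rho^\ell$, with matrix $J_0$. Since $\ell>N$, there is $v$ with $J_0v=0$, $\|v\|_1=1$ and $v_\ell\ge0$.

Choose signs $\epsilon_0,\dots,\epsilon_{\ell-1}$ such that $\epsilon_j\cdots\epsilon_{\ell-1}v_j\ge0$ for $1\le j<\ell$. Define a trajectory for $\xi=0$ backwards, by $y_\ell=0$ and $y_j=\epsilon_j(y_{j+1}+\lambda)/2$. Induction gives

$$2^{j-\ell}\lambda\le|y_j|\le(1-2^{j-\ell})\lambda\qquad(j<\ell).$$

Fix $t=y_0$. As $\xi$ ranges over the cube, $y_j$ moves by at most $(2^j-1)\rho<2^{j-\ell}\lambda$, so the signs $\epsilon_j$ persist. Hence $y_\ell$ is affine on the cube, with $|y_\ell|<\lambda$. Its derivative along $v$ is $\sum_j2^{\ell-j}|v_j|\ge1$.

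Some cell for this $t$ meets $R_0$ in a convex set $R$ of volume at least $4^{-N\ell}\rho^\ell$. Let $J$ be the matrix of that cell, and let $\mu$ be the largest absolute entry of $J-J_0$. Then $\mu$ has the stated form $e^\top\pi$.

By Fubini's theorem, the closure of $R$ contains a segment of length at least $4^{-N\ell}\rho$ in each coordinate direction. Non-expansiveness gives $\|z(t,\xi)-z(0,\xi)\|\le\sigma\lambda$ throughout the cube. Comparing the endpoints of these segments yields

$$\mu\le2\sigma\lambda\,4^{N\ell}/\rho\le4^{\ell^2}\sigma.$$

Finally, vary $\xi$ along a short segment in direction $v$ in the interior of $R$, chosen so that $y_\ell$ does not vanish on it. Since $\|Jv\|=\|(J-J_0)v\|\le\sqrt N\mu$, the state is a $\sqrt N\mu$-Lipschitz function of $y_\ell$. Let $y_*$ be the value of $y_\ell$ at the midpoint, and append the admissible input $-2|y_*|$. The new output $2|y_\ell|-2|y_*|$ covers an interval centered at zero. Indexing by this output gives the required probe. ∎

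**Counting scales.** Let $B$ be the least integer with $2^B\ge4\,P!\,\sqrt N\,4^{\ell^2}$. Start from the probe of length one. Perform $P+1$ rounds, each consisting of Lemma B.4 followed by $B$ halvings. We obtain numbers $\mu_s=e_s^\top\pi$ with

$$\mu_{s+1}\le\frac{\mu_s}{4\,P!}.$$

The vectors $e_1,\dots,e_{P+1}\in\{0,\pm1\}^P$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial integer relation with coefficients of absolute value at most $P!$. If $s$ is the first index with a nonzero coefficient, then

$$\mu_s\le P!\sum_{s'>s}\mu_{s'}\le\mu_s/2.$$

Thus $\mu_s=0$, and the corresponding probe must be longer than $T$. Therefore

$$T<1+(P+1)(\ell+1+B).$$

Since $P\le\ell^{\ell+1}$ and $B=O(\ell^2+P\log P)$, we get $\log T=O(N\log(N+1))$. Hence $N=\Omega(\log T/\log\log T)$. ∎

## References

[1] M. Arjovsky, A. Shah and Y. Bengio. Unitary evolution recurrent neural networks. *ICML*, 2016.

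[2] M. Buehner and P. Young. A tighter bound for the echo state property. *IEEE Transactions on Neural Networks* 17, 2006.

[3] M. Emami, M. Sahraee-Ardakan, S. Rangan and A. K. Fletcher. Input-output equivalence of unitary and contractive RNNs. *NeurIPS*, 2019. arXiv:1910.13672.

[4] P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae* 2, 125–134, 1950.

[5] E. Kaszkurewicz and A. Bhaya. *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[6] E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Mathematics of Operations Research* 5, 366–372, 1980.

[7] M. Revay and I. R. Manchester. Contracting implicit recurrent neural networks: stable models with improved trainability. *L4DC*, 2020. arXiv:1912.10402.

[8] D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

[9] H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. *Theoretical Computer Science* 131, 1994.

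[10] J. Turek et al. Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network. *ICML*, 2020.
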